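# Local Geometric Approximation of Entropic Moments on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $p_1>p_2>\cdots>0$ be a probability distribution and let $\tau_{r,n}=n^r\sum_kp_k^r(1-p_k)^n$. Molchanov, Zhang and Zheng found the order of $\tau_{r,n}$ for fixed $r$, under five conditions that include a smooth log-convex interpolation of the $p_k$. This paper compares $\tau_{r,n}$ with the same sum for the geometric progression through the two probabilities adjacent to $r/(n+r)$. With $n$ treated as a real parameter, and with no further assumption on the distribution, necessary and sufficient conditions are obtained for three statements: the two sums have the same order; their ratio has a finite positive limit for fixed $r$; their ratio tends to one as $r$ and $n/r$ tend to infinity. Under the five earlier conditions the relative error is $O(r^{-1/2})$, uniformly for large $r$ and $n/r$, and this rate is optimal. Under the first two of them alone, the same rate holds outside a set of values of $n/r+1$ of arbitrarily small logarithmic density.

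**Keywords:** entropic moments, occupancy numbers, regular variation, Mercerian theorems, Turing's formula.

**Mathematics Subject Classification:** 60C05, 26A12, 62G32.

## 1. INTRODUCTION

On an alphabet without a metric, the tail of a distribution shows itself through the rare letters of a sample. Asymptotic formulas for such letters are often derived from a smooth curve drawn through the probabilities. It is natural to ask how much regularity these formulas need, and for which frequencies they remain true.

Consider a distribution $\mathbf p=\{p_k;k\ge1\}$ with $p_1>p_2>\cdots>0$. For an integer $r\ge1$ and a real $n>0$, put
$$\tau_{r,n}=\sum_{k\ge1}f(p_k),\qquad f(x)=n^rx^r(1-x)_+^n .$$
Let $Y_k$ be the frequency of the $k$th letter in an iid sample of size $n$, and let $N_r$ be the number of letters with $Y_k=r$. Then
$$\mathrm E N_r=\binom nr(n-r)^{-r}\tau_{r,n-r}.\tag{1}$$

Zhang [14] used $\tau_{1,n}$ to define domains of attraction on alphabets. Molchanov, Zhang and Zheng [12, Theorem 1] then showed that, for fixed $r$,
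$$\tau_{r,n}\asymp\frac{p(x_r)}{|p'(x_r)|},\qquad np(x_r)=r.\tag{2}$$
Here $p(x)$ interpolates the $p_k$, and conditions (A1)–(A5), recalled below, are assumed. These conditions exclude geometric and thinner tails.

Exact asymptotics for fixed $r$ are known under regular variation of the counting function of $\mathbf p$, with a stronger hypothesis when the index is zero. See Karlin [11], Gnedin, Hansen and Pitman [9], and Barbour and Gnedin [1]. The last paper also shows that regular variation is necessary for convergence of all the correlations of the $N_r$, when their variances diverge. Decrouez, Grabchak and Paris [4] gave finite-sample bounds for all $r$, which have the correct order in $n$ for fixed $r$ under suitable regular variation. Garza and Wang [8] studied counts of growing order for power-law frequencies, including the scale at which $N_r$ is of order one.

The objective here is to extend (2) to growing orders and to thin tails, and to determine exactly when the extension holds. The function $f$ is largest at $1/t$, where
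$$t=1+n/r .$$
Define $k=k(t)$ by $p_{k+1}<1/t\le p_k$, and let
$$G_{r,n}=\sum_{j\in\mathbb Z}f\big(p_k(p_{k+1}/p_k)^j\big).\tag{3}$$
This quantity depends on $\mathbf p$ only through two consecutive probabilities.

Theorem 1 gives necessary and sufficient conditions for $G_{r,n}$ to approximate $\tau_{r,n}$ in three senses. Its converse assertions let $n$ run through the reals. Theorem 2 treats convex sequences satisfying (A1), outside an exceptional set. Theorem 3 characterizes (2) itself and finds the best constants under (A1)–(A5). Theorem 4 shows, under condition (C) below, how the behavior of $\mathrm EN_r$ changes when $r$ reaches the square of $p_k/(p_k-p_{k+1})$.

For fixed $r$ and $p_{k+1}/p_k\to1$, the direct half of Theorem 1(b) is contained in [1, 9, 11]. Those papers also allow ties and irregular spacings, which are outside the scope of an exact local formula such as (3). The converse assertions are modeled on theorems of de Haan and Stadtmüller [10] and of Drasin and Shea [6] for integral transforms. An additional argument is needed because the sum defining $\tau_{r,n}$ need not be close to an integral. The use of an exceptional set follows Wiman–Valiron theory.

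Section 2 contains the results and Section 3 gives examples. Section 4 applies the results to Turing's formula. The longer proofs are in Section 5.

## 2. ASYMPTOTIC ANALYSIS OF ENTROPIC MOMENTS

### 2.1. Conditions

The conditions of [12] can be written as follows, with $h=p/|p'|$.

- **(A1)** $\inf_kp_{k+1}/p_k>0$.
- **(A2)** $p_k=p(k)$ for a convex decreasing $C^2$ function $p$.
- **(A3)** $h(x)\uparrow\infty$ and $p(x)h(x)\to0$.
- **(A4)** $h'\ge0$.
- **(A5)** $\theta_0:=\limsup_{x\to\infty}h'(x)\le1$. (In [12], $\theta_0=1-\gamma$.)

None of them is assumed below unless it is mentioned. Put
$$u_k=-\log p_k,\qquad d_k=u_{k+1}-u_k,\qquad h_k=\frac{p_k}{p_k-p_{k+1}}=\frac1{1-e^{-d_k}},$$
so that
$$\max(1,1/d_k)\le h_k\le1+1/d_k.\tag{4}$$
Let $H(t)=h_k$ for $1/p_k\le t<1/p_{k+1}$, and $H(t)=h_1$ for $0<t<1/p_1$. This step function replaces $p/|p'|$. The new conditions are these.

- **(B$_r$)** There are $K\ge1$, $a\ge0$ and $0\le\theta<r$ such that
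$$K^{-1}\lambda^{-a}\le H(\lambda t)/H(t)\le K\lambda^\theta\qquad(\lambda\ge1,\ t>0).$$
- **(C)** $H(t_i')/H(t_i)\to1$ whenever $t_i'/t_i\to1$ and $H(t_i)\to\infty$.
- **(D)** $\sup_k|h_{k+1}-h_k|<\infty$.

It suffices to check (B$_r$) for large $t$. The function $H$ is regularly varying with index $\alpha$ if $H(\lambda t)/H(t)\to\lambda^\alpha$ as $t\to\infty$, for every $\lambda>0$. By the uniform convergence theorem and Potter's bounds [2, Section 1.5], this implies (C), and it implies (B$_r$) for $r>\alpha$.

### 2.2. Main Results

Write $s=\log t$ and $g(s)=H(e^s)$. Call $[u_k,u_{k+1})$ the $k$th gap, so that $s$ lies in gap $k=k(t)$. Throughout, $t\ge t_0$, where $t_0\ge6$ is large enough that $u_{k(t)}\ge u_1+1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Define
$$w(v)=\frac{f(e^{-v}/t)}{f(1/t)},\qquad \omega(v)=e^{-r(v-1+e^{-v})},$$
and
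$$V(s)=\sum_{j\ge1}w(u_j-s),\qquad V^\circ(s)=\sum_{j\in\mathbb Z}w(u_k+jd_k-s).$$
The kernel $w$ depends on $r$ and $t$. One has $\tau_{r,n}/G_{r,n}=V(s)/V^\circ(s)$. For fixed $r$, $f(1/t)\to r^re^{-r}$ as $t\to\infty$.

**Lemma 1.**

(i) *The function $w$ is unimodal with maximum $w(0)=1$, and $w(y+z)\le w(y)\omega(z)$ whenever $yz\ge0$. For fixed $r$, $w\to\omega$ locally uniformly as $t\to\infty$.*

(ii) *One has $\omega(v)\le\exp\{-r\min(v^2,|v|)/3\}$, and $w(v)\ge e^{-rv}$ for $v\ge0$. For $|v|\le1$, one has $w(v)\ge e^{-5rv^2}$ and $|w'(v)|\le10r|v|w(v)$.*

(iii) *A closed interval $J\subset[u_1,\infty)$ contains at least $\int_J(g-1)-1$ and at most $\int_Jg+1$ of the points $u_j$.*

*Proof.* Write $w=e^{-r\varphi_t}$, where
$$\varphi_t(v)=v-(t-1)\log\Big(1+\frac{1-e^{-v}}{t-1}\Big)\quad(v>-s)$$
and $\varphi_t=\infty$ elsewhere. Then $\varphi_t(0)=\varphi_t'(0)=0$ and
$$\varphi_t''(v)=\frac{t(t-1)e^{-v}}{(t-e^{-v})^2}>0 .$$
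Hence $\varphi_t$ is superadditive on each half-line. Also $\varphi_t''\le10$ on $[-1,1]$, and $\varphi_t(v)\le v$ for $v\ge0$. Finally,
$$\varphi_t(v)\ge v-1+e^{-v}\ge\min(v^2,|v|)/3,$$
and $\varphi_t(v)\to v-1+e^{-v}$ locally uniformly. This proves (i) and (ii).

Let $X$ be the piecewise linear function with $X(u_j)=j$. By (4), $g-1\le X'\le g$, which gives (iii). □

The sums will be split at the ends of the gap containing $s$. Put $u^-=u_k$, $u^+=u_{k+1}$ and
$$F_\pm(z)=w(u^\pm\pm z-s),\qquad g_\pm(z)=g(u^\pm\pm z),\qquad W_\pm=F_\pm(0),\qquad W=W_++W_- .$$
For $j\ge0$, let $z_j^+=u_{k+1+j}-u_{k+1}$ and $z_j^-=u_k-u_{k-j}$. Terms with $z_j^-$ are omitted for $j\ge k$. Then
$$V=\sum_\pm\sum_{j\ge0}F_\pm(z_j^\pm),\qquad V^\circ=\sum_\pm\sum_{j\ge0}F_\pm(jd_k).\tag{5}$$
By Lemma 1, $F_\pm(z)\le W_\pm\omega(\pm z)$. The integral of $g$ over every gap is at least one. Therefore, for $y\ge0$,
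$$\sum_{j:\,z_j^\pm\ge y}F_\pm(z_j^\pm)\le W_\pm\Big[\omega(\pm y)+\int_y^\infty\omega(\pm z)g_\pm(z)\,dz\Big].\tag{6}$$
The same bound holds for the points $jd_k$, with $h_k$ in place of $g_\pm$.

**Proposition 1.** *For every $\mathbf p$, one has $V^\circ\asymp(1+h_k/\sqrt r)W$ with absolute constants. Under* (B$_{r_0}$), *also $V\asymp(1+h_k/\sqrt r)W$, uniformly in $r\ge r_0$ and $t\ge t_0$.*

**Proposition 2.** *Fix $r$. If $V(u_k)\asymp h_k\asymp h_{k-1}$ as $k\to\infty$, then* (B$_r$) *holds.*

Let $\xi$ have the gamma distribution with shape $r$ and scale one. Put
$$\bar g(s)=\mathrm E\,g\big(s+\log(r/\xi)\big),\qquad m(\alpha)=\mathrm E(r/\xi)^\alpha=\frac{r^\alpha\Gamma(r-\alpha)}{\Gamma(r)}\quad(\alpha<r).$$

**Proposition 3.** *Fix $r$ and assume* (B$_r$). *Then $\bar g\asymp g$, and $\bar g(s+v)/\bar g(s)\to1$ as $v\to0$, uniformly in $s$. Along any sequence on which $g(s)\to\infty$,*
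$$G_{r,n}\sim\Gamma(r)g(s),\qquad \frac{\tau_{r,n}}{G_{r,n}}=\frac{\bar g(s)}{g(s)}+o(1).$$

**Proposition 4.** *Let $L\ge1$, $0\le\varepsilon\le1/20$ and $r\ge6L$. Suppose that, for the given $t$,*
$$\big|\log(g_\pm(z)/h_k)\big|\le\varepsilon+L(1/h_k+z)\qquad(z>0).\tag{7}$$
*Then $|\tau_{r,n}/G_{r,n}-1|\le C\varepsilon+C_Lr^{-1/2}$, where $C$ is absolute and $C_L$ depends only on $L$.*

**Proposition 5.** *Fix $r$. If $H$ is regularly varying with index $\alpha<r$, then $0\le\alpha\le1$ and $\tau_{r,n}/G_{r,n}\to m(\alpha)$. Conversely, if* (B$_r$) *holds and $\tau_{r,n}/G_{r,n}$ has a finite positive limit, then $H$ is regularly varying with index less than $r$.*

The five propositions are proved in Section 5. Together they give the main theorem.

**Theorem 1.** *Let $\mathbf p$ be any strictly decreasing distribution, and let $n$ range over the positive reals.*

(a) *Fix $r_0$. Then $\tau_{r_0,n}\asymp G_{r_0,n}$ as $n\to\infty$ if and only if* (B$_{r_0}$) *holds. In that case, uniformly in $r\ge r_0$ and $t\ge t_0$,*
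$$\tau_{r,n}\asymp G_{r,n}\asymp\Big(1+\frac{h_k}{\sqrt r}\Big)\big(f(p_k)+f(p_{k+1})\big).$$

(b) *Fix $r$. The ratio $\tau_{r,n}/G_{r,n}$ has a finite positive limit as $n\to\infty$ if and only if $H$ is regularly varying with an index $\alpha<r$. The limit is then $r^\alpha\Gamma(r-\alpha)/\Gamma(r)$.*

(c) *The ratio $\tau_{r,n}/G_{r,n}$ tends to one as $\min(r,n/r)\to\infty$ if and only if* (C) *holds. Under* (D),
$$\tau_{r,n}=G_{r,n}\big(1+O(r^{-1/2})\big),\tag{8}$$
*uniformly in $t\ge t_0$ and all sufficiently large $r$.*

*Proof.* (a) Sufficiency is Proposition 1. For necessity, take $s=u_k$ and then let $s\uparrow u_k$. In both cases $W\asymp1$. Since $V$ is continuous, the estimate for $V^\circ$ in Proposition 1 gives $V(u_k)\asymp h_k\asymp h_{k-1}$. Now apply Proposition 2.

(b) This follows from (a) and Proposition 5.

(c) Assume (C) and fix $0<\varepsilon\le1/20$. There is a $\delta\in(0,1)$ such that
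$$|\log(g(s+v)/g(s))|\le\varepsilon\quad\text{if } g(s)\ge1/\delta\text{ and }|v|\le\delta .$$
For any $s$ and $|v|\le\delta$, it follows that
$$g(s+v)\le\max(1/\delta,e^\varepsilon g(s))\le(2/\delta)g(s).$$
Iteration gives $|\log(g(s+v)/g(s))|\le B(1+|v|)$ for all $s$ and $v$, with $B$ depending on $\delta$.

If $1/h_k+z<\delta$, the left side of (7) is at most $\varepsilon$. Otherwise it is at most $B(1+z)\le(B/\delta+B)(1/h_k+z)$. Thus (7) holds for all $k$ with a single $L$. Proposition 4 gives the convergence, since $\varepsilon$ is arbitrary.

Conversely, assume the convergence and fix $\varepsilon\in(0,1)$. For some $r$, one has $|V/V^\circ-1|\le\varepsilon$ for all large $s$. By (a), (B$_r$) holds. Let $g(s_i)\to\infty$ and $s_i'-s_i\to0$. Then $g(s_i')\to\infty$ as well. By Proposition 3, every limit point of $g(s_i')/g(s_i)$ lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal. This proves (C).

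Finally, assume (D) and let $A$ be the supremum in it. Since $h_j\ge1$,
$$|\log(h_{j+1}/h_j)|\le\frac{A}{\min(h_j,h_{j+1})}\le\frac{A(1+A)}{\max(h_j,h_{j+1})}.$$
Sum these bounds outward from gap $k$, using $1/h_j\le d_j$ for the intermediate gaps. This gives (7) with $\varepsilon=0$ and $L=\max(1,A(1+A))$, and hence (8). □

**Remark.** Real $n$ is used because integer $n$ may skip some steps of $H$. If $1/p_{k+1}-1/p_k\ge1$ for large $k$, then Theorem 1 also holds with $n$ restricted to integers.

Indeed, every large $t$ is then within distance one of an integer $t'$ on the same step, and $n'=r(t'-1)$ is an integer with $|n'-n|\le r$. Fix $r$ and $\eta\in(0,1)$. By Lemma 1, (6) and Proposition 1, the terms $f(x)$ with $x>\eta$ form a vanishing fraction of both sums. Replacing $n$ by $n'$ multiplies every other term by a factor between $(1-\eta)^{r}+o(1)$ and $(1-\eta)^{-r}+o(1)$. So $\tau_{r,n}/G_{r,n}$ changes by a factor $1+o(1)$. This suffices, because the converse proofs use one $r$ at a time.

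The next result dispenses with (A3)–(A5), at the price of an exceptional set.

**Theorem 2.** *Suppose that the sequence $\{p_k\}$ is convex and satisfies* (A1). *For every $\eta>0$ there is a set $E$ with*
$$\limsup_{x\to\infty}\frac1{\log x}\int_{E\cap[1,x]}\frac{dt}t\le\eta$$
*such that* (8) *holds uniformly in $t\ge t_0$, $t\notin E$, and all sufficiently large $r$. The constants may depend on $\eta$ and $\mathbf p$.*

Every log-convex distribution satisfies these hypotheses. The set $E$ cannot be omitted; see Section 3.4.

To return to (2), call an interpolation *admissible* if it is continuous and piecewise $C^1$, with $p'<0$ and $p'/p$ bounded. Right derivatives are used at corners.

**Theorem 3.** *Fix $r$.*

(a) *Relation* (2) *holds as $n\to\infty$ through the reals, for some admissible interpolation, if and only if* (A1) *and* (B$_r$) *hold. In that case $\tau_{r,n}\asymp H(n/r)$.*

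(b) *Conditions* (A1)–(A5) *imply* (D). *If also $\theta_0<r$, they imply* (B$_r$), *and every limit point of*
$$\frac{\tau_{r,n}\,|p'(x_r)|}{\Gamma(r)\,p(x_r)}$$
*lies in the interval*
$$\Big[\mathrm E\min\{1,(r/\xi)^{\theta_0}\},\ \mathrm E\max\{1,(r/\xi)^{\theta_0}\}\Big].\tag{9}$$
*For each $\theta_0\in(0,1]$, a single distribution satisfying* (A1)–(A5) *attains both endpoints for every $r>\theta_0$. For this distribution the rate in* (8) *cannot be improved.*

For growing $r$, the approximation takes three forms.

**Theorem 4.** *Assume* (C). *Let $r\to\infty$, $n/r\to\infty$ and $\sqrt r/H(n/r)\to\kappa\in[0,\infty]$, where $n$ is an integer. Put $k=k(n/r)$.*

(a) *If $\kappa=0$, then $r\,\mathrm EN_r\sim H(n/r)$.*

(b) *If $0<\kappa<\infty$ and $x=d_k^{-1}\log(np_k/r)$, then*
$$\frac{r\,\mathrm EN_r}{H(n/r)}=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\kappa^2}\cos(2\pi jx)+o(1).$$

(c) *If $\kappa=\infty$, then $\mathrm EN_r\sim\mathrm P(Y_k=r)+\mathrm P(Y_{k+1}=r)$.*

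## 3. CLASSES OF DISTRIBUTIONS

### 3.1. Power Tails

Let $p_k=ck^{-1/\alpha}$ with $0<\alpha<1$. Then $h_k=\alpha k+O(1)$, so (D) holds and $H(t)\sim\alpha(ct)^\alpha$. For fixed $r$, Theorem 1(b) recovers Karlin's formula $\tau_{r,n}\sim\alpha\Gamma(r-\alpha)(cn)^\alpha$.

For $r\to\infty$, Theorem 4 gives
$$\mathrm EN_r\sim\alpha(cn)^\alpha r^{-1-\alpha}\qquad\text{if } r=o\big(n^{2\alpha/(2\alpha+1)}\big).$$
At $r\asymp n^{2\alpha/(2\alpha+1)}$, the periodic factor of Theorem 4(b) appears.

For $p_k=c/((k+1)\log^2(k+1))$, one has $H(t)\sim ct/\log^2t$. Thus (B$_r$) holds exactly when $r\ge2$, and (2) fails for $r=1$. This tail is treated as an exception in [12, Example 1]. It has $\theta_0=1$, so the restriction $\theta_0<r$ in Theorem 3(b) is needed.

### 3.2. Near-Exponential Tails

Let $p_k=c\exp(-k/\log^\beta k)$ for large $k$, where $\beta>0$. Then $h_k\sim\log^\beta k$ and $H(t)\sim(\log\log t)^\beta$. Hence $\tau_{r,n}\sim\Gamma(r)(\log\log n)^\beta$ for fixed $r$.

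More generally, suppose that $H$ is slowly varying. Parts (b) and (c) of Theorem 1 then show that $\tau_{r,n}\sim G_{r,n}$ as $n/r\to\infty$, uniformly over all $r\ge1$.

### 3.3. Geometric and Thinner Tails

If $p_{k+1}/p_k\to q\in[0,1)$, then $H(t)\to1/(1-q)$. So $\tau_{r,n}\sim G_{r,n}$ as $n/r\to\infty$, uniformly in $r$. This covers every strictly decreasing log-concave distribution. None of these distributions satisfies (A3).

When $q=0$, as for Poisson tails, (A1) also fails. In this case (5) gives $V^\circ\sim W$, so $\tau_{r,n}\sim f(p_k)+f(p_{k+1})$.

### 3.4. Irregular Tails

A distribution is determined by its sequence $\{h_k\}$. If $h_k=\sqrt{k+1}\,(2+(-1)^k)$, then $\{p_k\}$ is not convex and $H(t)\asymp\log t$. Condition (B$_1$) holds, so $\tau_{r,n}\asymp\log n$ for fixed $r$. Condition (C) fails.

If $h_k=2^j$ for $4^{j-1}\le k<4^j$, then $\{p_k\}$ is log-convex and (C) fails. Theorem 2 applies, but by Theorem 1(c) its exceptional set cannot be empty.

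## 4. CENTRAL LIMIT THEOREM FOR TURING'S FORMULA

Let $\pi_0=\sum_kp_k1[Y_k=0]$ be the missing probability. Turing's formula estimates it by $N_1/n$. Put
$$\sigma_n^2=\sum_k\big(np_k+(np_k)^2\big)e^{-np_k}.$$
For fixed $\mathbf p$, Zhang and Zhang [13, Theorem 1 and Remark 1] showed that
$$\frac{N_1-n\pi_0}{\sqrt{\mathrm EN_1+2\mathrm EN_2}}\xrightarrow{L}N(0,1)\tag{10}$$
if and only if $\mathrm EN_1+\mathrm EN_2\to\infty$ and
$$\sigma_n^{-2}\sum_k(np_k)^2e^{-np_k}1[np_k>\varepsilon\sigma_n]\to0\qquad\text{for all }\varepsilon>0.\tag{11}$$
Chang and Grabchak [3] extended this criterion to higher orders and verified it for large classes of regularly varying tails. Theorem 1 makes it explicit under (B$_1$).

**Corollary 1.** *Under* (B$_1$), *relation* (10) *holds if and only if $p_{k+1}/p_k\to1$.*

*Proof.* By Theorem 1(a), $\tau_{r,n}=O(H(n))$ for each fixed $r$. If $p_{k+1}/p_k\not\to1$, then $H(n)$ is bounded along a sequence of integers $n=\lceil1/p_k\rceil$. By (1), so is $\mathrm EN_1+\mathrm EN_2$, and (10) fails.

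If $p_{k+1}/p_k\to1$, then Theorem 3(a) gives $\sigma_n^2\ge\tau_{1,n}\asymp H(n)\to\infty$. In particular $\mathrm EN_1\to\infty$. Since $e^{-np_k}\le(1-p_k)^{(1-p_1)n}$, the left side of (11) is at most
$$C\varepsilon^{-1}\sigma_n^{-3}\,\tau_{3,(1-p_1)n}=O\big(H(n)^{-1/2}\big).\qquad\square$$

In particular, (10) holds for the tails of Section 3.2 for every $\beta>0$. The range obtained in [12] was $\beta>2$.

## 5. APPENDICES

### 5.1. Proof of Proposition 1

Under (B$_{r_0}$), one has $g_+(z)\le Kh_ke^{\theta z}$ and $g_-(z)\le Kh_ke^{az}$. Moreover,
$$\int_0^\infty\big(\omega(z)e^{\theta z}+\omega(-z)e^{az}\big)dz\le Cr^{-1/2}\qquad(r\ge r_0).$$
On $[0,1]$ this follows from Lemma 1(ii). On $[1,\infty)$ the integral is finite for $r=r_0$, and increasing $r$ multiplies the integrand by at most $e^{-(r-r_0)/3}$. Now (6) with $y=0$ gives the upper bound for $V$. The upper bound for $V^\circ$ follows in the same way, with no hypothesis.

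Both sums are at least $W$, which gives the lower bounds when $h_k/\sqrt r$ is bounded. By Lemma 1(iii), the interval $[s,s+r^{-1/2}]$ contains at least $ch_k/\sqrt r-2$ of the $u_j$. By (4), it contains at least $h_k/\sqrt r-2$ of the points $u_k+jd_k$. Each such point contributes at least $e^{-5}$. Since $W\le2$, the lower bounds follow also when $h_k/\sqrt r$ is large. □

### 5.2. Proof of Proposition 2

All indices and arguments in this proof are large. Since $\tau_{r,n}/n^r$ decreases in $n$,
$$V(s+v)\le CV(s)\qquad(0\le v\le1).\tag{12}$$
If $j<k$ and $u_{j+1}\ge u_k-1$, it follows that
$$h_j\asymp V(u_{j+1})\ge cV(u_k)\asymp h_k .$$
Thus $g\ge ch_k$ on $[u_k-1,u_k]$. By Lemma 1(iii), this interval contains at least $\max(1,ch_k-2)\ge c'h_k$ of the $u_j$.

Let $u_k\le u_l\le u_k+1$. Each of those points contributes at least a positive constant to $V(u_l)$, so $h_l\ge ch_k$. The reverse inequality follows from (12). Together with $h_k\asymp h_{k-1}$, this shows that
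$$g(s+v)\asymp g(s)\qquad(0\le v\le1).\tag{13}$$
Iterating (13) gives the lower inequality in (B$_r$).

For the upper inequality, put $R_k=\sum_{j\ge k}p_j^r$. Since $w(v)\ge e^{-rv}$ for $v\ge0$, one has $R_k\le p_k^rV(u_k)$. By (13) and Lemma 1(iii), the interval $[u_k,u_k+1]$ contains at least $ch_k$ of the $u_j$. Hence $R_k\asymp h_kp_k^r$. Consequently,
$$R_{k+1}/R_k\le\min\big(1-c/h_k,\ Ce^{-rd_k}\big).$$
Use the first bound, with (4), when $d_k$ is below a sufficiently large constant. Use the second bound otherwise. This gives $R_{k+1}\le e^{-\eta d_k}R_k$ for some $\eta\in(0,1)$. For $l>j$, therefore,
$$h_l\asymp R_le^{ru_l}\le R_{j+1}e^{ru_{j+1}}e^{(r-\eta)(u_l-u_{j+1})}\asymp h_je^{(r-\eta)(u_l-u_{j+1})}.$$
This is the upper inequality in (B$_r$), with $\theta=r-\eta$. □

### 5.3. Proof of Proposition 3

The function $j\mapsto w(X^{-1}(j)-s)$ is unimodal and bounded by one, so its sum and its integral differ by $O(1)$. Also $|X'-g|\le1$, and $g$ is constant to the left of $u_1$. Hence
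$$V(s)=\int w(v)g(s+v)\,dv+O(1),\qquad V^\circ(s)=g(s)\int w(v)\,dv+O(1).$$

The ratio $g(s+v)/g(s)$ is bounded by $K\max(e^{\theta v},e^{-av})$, which is integrable against $\omega$. Moreover $w\le\omega$ and $w\to\omega$. By dominated convergence, replacing $w$ by $\omega$ changes each integral by $o(g(s))$.

The density of $\log(r/\xi)$ is $\omega/\int\omega$, and $\int\omega=e^rr^{-r}\Gamma(r)$. This proves both asymptotic formulas.

The relation $\bar g\asymp g$ follows from (B$_r$). Finally,
$$|\bar g(s+v)-\bar g(s)|\le Cg(s)\int\max(e^{\theta y},e^{-ay})\,|\omega(y-v)-\omega(y)|\,dy,$$
and the last integral tends to zero as $v\to0$. □

### 5.4. Proof of Proposition 4

Write $d=d_k$ and $\delta=1/(40L)$. Let $y>0$ depend only on $L$. By (6), (7) and Lemma 1(ii), the terms of (5) at distances $z_j^\pm\ge y$ or $jd\ge y$ sum to at most
$$C_L(1+h_k)We^{-c_Lr}.$$
By Proposition 1 this is at most $C_Lr^{-1/2}V^\circ$. Call such terms *remote*.

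Suppose first that $d>\delta$. Then $h_k\le1+1/\delta$, and (7) gives $z_1^\pm\ge1/h_{k\pm1}\ge c_L$. All terms with $j\ge1$ are therefore remote. The terms with $j=0$ are the same in both sums, so the result follows.

Now let $d\le\delta$, so that $h_k\ge40$. As a function of $h$, the gap length is $D(h)=-\log(1-1/h)$. For $h\ge2$,
$$\Big|\frac{d\log D}{d\log h}\Big|=\frac1{(h-1)D(h)}\le2 .$$
Suppose that $jd\le\delta$ and $z_{j-1}^\pm\le2(j-1)d$. By (7),
$$|\log(h_{k\pm j}/h_k)|\le\varepsilon+2Ljd\le1/10 .$$
Hence $|\log(d_{k\pm j}/d)|\le2(\varepsilon+2Ljd)\le1/5$. The required letters on the left exist because $u_k\ge u_1+1$. Induction now shows that, for $1\le j\le\delta/d$,
$$jd/2\le z_j^\pm\le2jd,\qquad |z_j^\pm-jd|\le5(\varepsilon+Ljd)\,jd .$$
In particular, the terms with $j>\delta/d$ lie at distance at least $\delta/4$ and are remote.

For $1\le j\le\delta/d$ and $z$ between $jd$ and $z_j^\pm$, Lemma 1 gives
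$$|F_\pm'(z)|\le10r(d+z)W_\pm e^{-rz^2/3}\le30\,rjd\,W_\pm e^{-r(jd)^2/12}.$$
Put $b=d\sqrt r$. The mean value theorem yields
$$\sum_{1\le j\le\delta/d}|F_\pm(z_j^\pm)-F_\pm(jd)|\le150W_\pm\sum_{j\ge1}\Big[\varepsilon(jb)^2+\frac L{\sqrt r}(jb)^3\Big]e^{-(jb)^2/12}.$$
The right side is at most $CW_\pm(\varepsilon+L/\sqrt r)/b$. Since $1/b\le h_k/\sqrt r$, Proposition 1 bounds this by $C(\varepsilon+L/\sqrt r)V^\circ$. □

### 5.5. Proof of Proposition 5

Condition (B$_r$) holds in both assertions. One consequence is used twice. If $h_k$ stays bounded, Lemma 1(iii) shows that $z_j^\pm\to\infty$ as $j\to\infty$, uniformly in $k$. By (6),
$$\text{the terms with } j\ge J\text{ in (5) sum to at most }\varepsilon_JW,\quad\text{where }\varepsilon_J\to0.\tag{14}$$

*The direct assertion.* Since $H\ge1$, one has $\alpha\ge0$. Since $\int_{u_1}^{u_k}(g-1)\le k\le e^{u_k}$, one has $\alpha\le1$.

It suffices to consider sequences $s\to\infty$ along which $g(s)$ either tends to infinity or is bounded. In the first case, Proposition 3 and dominated convergence give the limit $m(\alpha)$.

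In the second case $\alpha=0$, and the uniform convergence theorem gives $h_{j+1}/h_j\to1$ as $j\to\infty$. Pass to a subsequence on which $d_k\to d\in(0,\infty]$. Then $z_j^\pm\to jd$ for each $j\ge1$, and
$$F_\pm(z_j^\pm)-F_\pm(jd_k)=o(W_\pm).$$
For $d<\infty$ this follows from $w\to\omega$. For $d=\infty$ it follows from $F_\pm(z)\le W_\pm\omega(\pm z)$. By (14), $V-V^\circ=o(W)$, so the ratio tends to $1=m(0)$.

*The converse.* Let $V/V^\circ\to\Lambda\in(0,\infty)$.

*Step 1. If $k\to\infty$ along a sequence on which $h_k$ is bounded, then $\Lambda=1$ and $h_k-h_{k-1}\to0$.*

By (B$_r$), $h_{k+j}$ is bounded for each fixed $j\in\mathbb Z$, so $d_{k+j}$ is bounded away from zero. Pass to a subsequence on which $u_{k+j}-u_k\to y_j\in[-\infty,\infty]$ for every $j$. The finite $y_j$ are distinct, and $y_{-1}<y_0=0<y_1$.

Take $s=u_k+v$ with $0<v<y_1$. By (14),
$$\sum_{j\in\mathbb Z}\omega(y_j-v)=\Lambda\sum_{j\in\mathbb Z}\omega(jy_1-v)<\infty,$$
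with the conventions $\omega(\pm\infty)=0$ and $0\cdot\infty=0$. Observe that
$$\omega(y-v)=e^{r+rv}\,e^{-ry}\exp(-re^ve^{-y}).$$
Thus the two measures
$$\sum_je^{-ry_j}\delta_{e^{-y_j}}\qquad\text{and}\qquad\Lambda\sum_je^{-rjy_1}\delta_{e^{-jy_1}},$$
with infinite exponents omitted, have Laplace transforms that are finite and equal on an interval. The measures therefore coincide. Their atoms at 1 give $\Lambda=1$, and their supports give $y_{-1}=-y_1$. Hence $h_k$ and $h_{k-1}$ have the same limit.

*Step 2. Every sequence $s_i\to\infty$ has a subsequence along which $g(s_i+v)/g(s_i)$ converges locally uniformly to a positive continuous function $\psi$ satisfying*
$$\mathrm E\,\psi\big(v+\log(r/\xi)\big)=\Lambda\psi(v),\qquad\psi(0)=1.\tag{15}$$

Suppose that $g(s_i)$ is bounded. Any window of fixed length around $s_i$ then meets boundedly many gaps, and $g$ is bounded on it. Step 1 gives $\psi\equiv1$ and $\Lambda=1$.

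Suppose instead that $g(s_i)\to\infty$. By Proposition 3, $\bar g(s_i+v)/g(s_i+v)\to\Lambda$ locally uniformly. The functions $\bar g(s_i+v)/g(s_i)$ are locally bounded and equicontinuous. The Arzelà–Ascoli theorem provides $\psi$, which is positive by (B$_r$). Dominated convergence gives (15).

*Step 3. Identification of $\psi$.*

Deny's theorem [5] states the following. If a measure $\mu$ on $\mathbb R$ has a positive continuous density, then every nonnegative continuous solution of $\psi(v)=\int\psi(v+y)\mu(dy)$ is a nonnegative mixture of the functions $e^{\alpha v}$ for which $\int e^{\alpha y}\mu(dy)=1$.

For (15), the exponents are the roots of $m(\alpha)=\Lambda$ in $(-\infty,r)$. The function $m$ is strictly convex and tends to infinity at both ends of this interval. Also $m(-1)=m(0)=1$. So there are at most two roots $\beta\le\alpha$, and $\beta<0$.

If $\beta=\alpha$, then $H$ is regularly varying with negative index, contrary to $H\ge1$. Hence $\beta<\alpha$, and every $\psi$ has the form
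$$\psi(v)=(1-b)e^{\alpha v}+be^{\beta v},\qquad0\le b\le1 .$$

It remains to show that $b=0$. Choose $\rho$ with $\beta<\rho<\min(\alpha,0)$, and put $Q(s)=g(s)e^{-\rho s}$. This function is locally bounded and tends to infinity. Every subsequential limit of $Q(s_i+v)/Q(s_i)$ has the form $\psi(v)e^{-\rho v}$ and is strictly convex.

Suppose that $b>0$ along some sequence $s_i$. Then there is a fixed $v_0<0$ with $Q(s_i+v_0)\ge3Q(s_i)$ for large $i$. Choose $x_i\in[0,s_i]$ with
$$Q(x_i)\ge(1-1/i)\sup_{[0,s_i]}Q .$$
Then $x_i\to\infty$, and $Q(x_i)\ge2Q(s_i)$ for large $i$. By locally uniform convergence along $s_i$, the difference $s_i-x_i$ is bounded away from zero. A subsequential limit of $Q(x_i+v)/Q(x_i)$ therefore has a local maximum at zero. This contradicts strict convexity.

Thus $\psi(v)=e^{\alpha v}$ for every subsequence, and $H$ is regularly varying with index $\alpha<r$. □

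### 5.6. Proof of Theorem 2

The differences $\Delta_k=p_k-p_{k+1}$ are nonincreasing. Hence $h_{k+1}/h_k\ge e^{-d_k}$, and
$$1\ge\sum_{j\ge0}(p_k-j\Delta_k)_+\ge p_kh_k/2 .$$
On $(-\infty,U]$ with $U\ge0$, the negative variation of $\log g$ is therefore at most $U$. Its positive variation is at most $2U+\log2$. So its total variation measure $\nu$ satisfies $\nu((-\infty,U])\le3U+1$.

For $M\ge7$, let
$$E_M=\{s\ge1:\ \nu([s-z,s+z])>Mz\text{ for some }z>0\}.$$
If $1\le s\le U\le z$, then $\nu([s-z,s+z])\le7z$. So $E_M\cap[1,U]$ is determined by the restriction of $\nu$ to $[0,2U]$. The Hardy–Littlewood weak-type inequality [7, Section 3.4] bounds its Lebesgue measure by $CU/M$.

Take $M$ with $C/M\le\eta$, and let $E=\{e^s:s\in E_M\}$. By (A1), $d^*=\sup_jd_j$ is finite. For $s\notin E_M$, (4) gives
$$|\log(g_\pm(z)/h_k)|\le M(d_k+z)\le M(1+d^*)(1/h_k+z).$$
Proposition 4 applies with $\varepsilon=0$. □

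### 5.7. Proof of Theorem 3

For an interpolation $p$, let $\tilde g(u)$ be the value of $p/|p'|$ at the point $x$ where $p(x)=e^{-u}$. Then $dx/du=\tilde g$, so $\tilde g$ has integral one over each gap.

(a) Under (A1), the $d_k$ are bounded, so $W\asymp1$. Under (B$_r$) as well, Proposition 1 gives $\tau_{r,n}\asymp H(t)\asymp H(n/r)$. The log-linear interpolation is admissible and has $\tilde g=1/d_k\asymp h_k$ on gap $k$. This proves (2).

Conversely, suppose that $\tau_{r,n}\asymp\tilde g(\log(n/r))$ for an admissible interpolation. Since $\tilde g\ge c$, the gaps are bounded, which is (A1). Since $\tau_{r,n}/n^r$ decreases, $\tilde g(u+v)\le C\tilde g(u)$ for $0\le v\le1$ and large $u$.

Hence $[u-1,u]$ contains at least $c\tilde g(u)-1$ of the $u_j$. Each contributes at least a positive constant to $\tau_{r,n}$ at $n=re^{u+v}$. Together with $\tilde g\ge c$, this gives $\tilde g(u+v)\asymp\tilde g(u)$. Therefore
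$$V(u_k)\asymp\tilde g(u_k)\asymp1/d_k\asymp1/d_{k-1}.$$
Since $1/d_k\asymp h_k$, Proposition 2 gives (B$_r$).

(b) Under (A1)–(A5), $h'$ is bounded on $[1,\infty)$ and $d_k=\int_k^{k+1}dx/h(x)$. Thus $h_k=h(x)+O(1)$ for $x\in[k,k+1]$. This gives (D), and also $g\sim\tilde g\to\infty$.

Moreover, $(\log\tilde g)'(u)=h'(x)$. For every $\varepsilon>0$ and all large $u$, it follows that
$$1\le\tilde g(u+v)/\tilde g(u)\le e^{(\theta_0+\varepsilon)v}\qquad(v\ge0).$$
So (B$_r$) holds for $r>\theta_0$, and $p(x_r)/|p'(x_r)|\sim g(s)$. Proposition 3 and dominated convergence give (9).

For sharpness, define a continuous function $b$ on $[0,\infty)$ as follows. On $[j^2,(j+1)^2-1/j]$, $j\ge1$, let $b=\theta_0$ for even $j$ and $b=0$ for odd $j$. Let $b=0$ on $[0,1]$, and interpolate linearly elsewhere. Put
$$h^*(u)=\exp\int_0^ub,\qquad x(u)=\int_0^uh^*,\qquad p(x(u))=ce^{-u}.$$
Since $\log h^*(u)=\theta_0u/2+o(u)$, the function $p$ is integrable. Choose $c$ so that $\sum_kp(k)=1$. One has $h(x(u))=h^*(u)$ and $h'(x(u))=b(u)$, so (A1)–(A5) hold with the given $\theta_0$.

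Take $n\sim re^{j^2}/c$. Along even $j$, the ratio $g(s+v)/g(s)$ tends to $\max(1,e^{\theta_0v})$. Along odd $j$, it tends to $\min(1,e^{\theta_0v})$. By Proposition 3, both endpoints of (9) are attained, and they are also limit points of $\tau_{r,n}/G_{r,n}$.

The upper endpoint exceeds one by at least $\theta_0\mathrm E(\log(r/\xi))_+$. This is at least $cr^{-1/2}$ for large $r$, because $\sqrt r\log(r/\xi)$ is asymptotically standard normal. Thus the rate in (8) is optimal. □

### 5.8. Proof of Theorem 4

For $\tau_{r,n-r}$, the parameter $t$ equals $n/r$. By (1), $\mathrm EN_r=\beta_{r,n}V(s)$, where Stirling's formula gives
$$\beta_{r,n}=\binom nr\Big(\frac rn\Big)^r\Big(1-\frac rn\Big)^{n-r}\sim(2\pi r)^{-1/2}.$$
By Theorem 1(c), $V\sim V^\circ$. Also $w(y/\sqrt r)\to e^{-y^2/2}$ locally uniformly, and Lemma 1(ii) provides an integrable unimodal bound. If $\kappa<\infty$, then $h_k\to\infty$, $h_kd_k\to1$ and $d_k\sqrt r\to\kappa$.

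If $\kappa=0$, then
$$V^\circ=d_k^{-1}\int w+O(1)\sim h_k\sqrt{2\pi/r},$$
which gives (a).

If $0<\kappa<\infty$, dominated convergence gives
$$\frac{r\,\mathrm EN_r}{h_k}=\frac\kappa{\sqrt{2\pi}}\sum_{j\in\mathbb Z}e^{-\kappa^2(j-x)^2/2}+o(1),$$
uniformly in $x\in[0,1)$. Poisson summation gives (b).

If $\kappa=\infty$, then (6) for the points $jd_k$ gives $V^\circ=W(1+O(h_k/\sqrt r))\sim W$. Since $\beta_{r,n}W=\mathrm P(Y_k=r)+\mathrm P(Y_{k+1}=r)$, part (c) follows. □
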